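\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\capp}{cap}
\newcommand{\E}{\mathbb{E}}

\title{Two-Sided Matching Markets: No Strategyproof Mechanism\\ Has Both Bounded Envy and Bounded Inefficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a one-sided matching market with cardinal utilities, the Hylland--Zeckhauser mechanism is Pareto-optimal, envy-free and incentive compatible in the large. Tr\"obst and Vazirani showed that the first two properties conflict once both sides have preferences. This leaves open whether efficiency, fairness and incentives can be reconciled approximately.

We study markets with $n$ agents per side and arbitrary non-negative utilities, not necessarily symmetric. We prove that no strategyproof mechanism is both envy-free and Pareto-optimal up to factors independent of $n$. Moreover, a constant envy factor forces such a mechanism to lose a polynomial factor of Nash social welfare in the worst case. Both results extend to non-bipartite markets. On the positive side, we give a mechanism that is strategyproof for both sides and has envy factor and efficiency loss $O(\log^2 n)$. If agents may gain a constant factor by lying, constant envy and constant efficiency loss are attainable in polynomial time.
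\end{abstract}

\section{Introduction}

The pseudo-market of Hylland and Zeckhauser \cite{HZ} sets the standard for one-sided matching under cardinal utilities. Its lotteries are Pareto-optimal and envy-free, and it is incentive compatible in the large \cite{He}. Exact strategyproofness cannot be added to the first two properties \cite{Zhou}, but this conflict is mild. The Nash bargaining solution is Pareto-optimal, and is envy-free and incentive compatible up to a factor of $2$ \cite{TV24}. If agents may be left unmatched, the partial allocation mechanism of Cole, Gkatzelis and Goel is exactly strategyproof and gives each agent between $1/e$ and all of her Nash bundle (\cite{CGG}; see \cite[Theorem~2.1]{ACGH}). Its envy factor is therefore at most $2e$ and its efficiency loss at most $e$. Abebe et al.\ \cite{ACGH} adapt it to perfect matchings, with a sub-polynomial guarantee for each agent.

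Much less is known when both sides have preferences. There are positive results for symmetric $0/1$ utilities \cite{BM,RSU}. Just outside that case, Tr\"obst and Vazirani \cite{TV23} found markets with three agents per side in which no allocation is both envy-free and Pareto-optimal. In \cite{TV24} they use Manjunath's equilibrium \cite{Man} to obtain weak Pareto optimality without \emph{justified} envy, and show that Nash bargaining can produce envy by a factor of order $n$. Other cardinal approaches to two-sided markets appear in \cite{Bra,TY}. We know of no earlier result that either provides or excludes a strategyproof two-sided mechanism with constant envy and constant efficiency loss.

We show that no such mechanism exists, however large the constants, and even if agents may be left unmatched (Theorem~\ref{thm:main}). Thus the one-sided guarantee above has no two-sided counterpart. In fact, under any strategyproof mechanism with constant envy there are markets in which almost everyone belongs to a couple who value only each other, yet each couple is matched with polynomially small probability (Theorem~\ref{thm:poly}).

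Two mechanisms show how far the impossibility reaches. The first is exactly strategyproof and has envy factor and efficiency loss $O(\log^2 n)$ (Theorem~\ref{thm:log}). So raising the permitted envy from a constant to $O(\log^2 n)$ brings the loss in Nash welfare down from polynomial to polylogarithmic. The second has constant envy and constant efficiency loss, and lying gains at most a factor of $8$ (Theorem~\ref{thm:const}).

Several ingredients come from earlier work. The lower bound uses the standard monotonicity and payment inequalities of single-parameter mechanism design \cite{Mye}. The first mechanism sets prices from the reports of excluded agents, as in random sampling auctions \cite{GHKSW}. It doubles the prices of demanded items, as in \cite{BGN,KV}, and trades relative to a uniform lottery, as in \cite{ACGH}. The second mechanism adapts the hybrid of fixed and endowment income due to Echenique, Miralles and Zhang \cite{EMZ}.

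\section{Our Results}

A market has two sides $A$ and $B$ with $n$ agents each. Every agent $h$ has a vector $u_h\ge 0$ of utilities for the agents on the other side. She is \emph{active} if $u_h\neq0$, and $N^+$ is the set of active agents. An \emph{allocation} is a fractional perfect matching $x$. We write $x_{hk}=x_{kh}$, and $x_h$ is the bundle of $h$. For a vector $v$ and a set $S$, let $v(S)=\sum_{j\in S}v_j$. For $\alpha,\beta\ge1$, an allocation $x$ is
\begin{itemize}
\item \emph{$\alpha$-envy-free} if $u_h\cdot x_k\le\alpha\,u_h\cdot x_h$ for all $h,k$ on the same side;
\item \emph{$\beta$-Pareto-optimal} if no allocation $y$ has $u_h\cdot y_h\ge\beta\,u_h\cdot x_h$ for all $h$, with at least one strict inequality;
\item \emph{$\beta$-efficient} if $\sum_{h\in N^+}(u_h\cdot y_h)/(u_h\cdot x_h)\le\beta|N^+|$ for every allocation $y$.
\end{itemize}
A $\beta$-efficient allocation is $\beta$-Pareto-optimal. By the AM--GM inequality, it is also within a factor $\beta$ of the optimal \emph{Nash social welfare}, the geometric mean of the active agents' utilities.

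A \emph{mechanism} maps reported utilities to an allocation, and has one of these properties if its output has it at every profile of reports. It has \emph{incentive ratio} at most $\gamma$ if, whatever the others report, no agent on either side can increase her utility by a factor above $\gamma$ by lying. It is \emph{strategyproof} if this holds with $\gamma=1$. A randomized mechanism is identified with its expected allocation.

\begin{theorem}\label{thm:main}
For all $\alpha,\beta\ge1$ there is $n_0=\exp\exp\big(O(\alpha^4\beta\log(2\alpha\beta))\big)$ such that, for $n\ge n_0$, no strategyproof mechanism is both $\alpha$-envy-free and $\beta$-Pareto-optimal. This holds even for mechanisms that may leave agents partly unmatched.
\end{theorem}

By rounding up, we may assume that $\alpha$ is an integer. Define the \emph{cap} of agent $k$ by $\capp(k)=\max_h x_{hk}$. If $x$ is $\alpha$-envy-free and $u_{hk}>0$, then comparing $h$ with the agent who gets the most of $k$ gives
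\begin{equation}\label{eq:cap}
\capp(k)\;\le\;\frac{\alpha\,u_h\cdot x_h}{u_{hk}}\;\le\;\alpha\capp(h)\,\frac{\|u_h\|_1}{u_{hk}} .
\end{equation}
So an agent with a small cap can make another agent scarce just by claiming to like her. In Figure~\ref{fig}, agent $s$ uses this to make her competitors scarce, which sends their buyers to her. A strategyproof mechanism must charge her for doing so. We give her this option at so many scales that it cannot charge at all of them.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=1.2,v/.style={circle,fill,inner sep=1.5pt}]
\node[v,label=left:{node $s$}] (s) at (0,0) {};
\node[v,label=left:{child $c$ of $s$}] (c) at (0,-1) {};
\node[v,label=left:{node $a$ below $c$}] (a) at (0,-2) {};
\node[v,label=right:{relay $j$}] (j) at (3,0) {};
\node[v,label=right:{guard of $c$}] (g) at (3,-1) {};
\node[v,label=right:{buyer $b$}] (b) at (3,-2) {};
\draw[->,thick,dashed] (s)--(j);
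\draw[->,thick] (j)--(c); \draw[->,thick] (c)--(g);
\draw[->,thick] (g)--(a); \draw[->,thick] (b)--(a);
\draw[->,thick] (b)--(s);
\end{tikzpicture}
\caption{An arrow points from an agent to someone she values. If $s$ reports the dashed arrow, the caps of $j$, $c$, the guard and $a$ become small. Then $b$ must get her utility from $s$.}
\label{fig}
\end{figure}

\paragraph{The gadget.} Given an integer $\Lambda\ge2$, put
\[
R=\alpha\Lambda,\qquad C=R+1,\qquad K=42\Lambda R^5C^\Lambda,\qquad L=K^2 .
\]
One side of the gadget consists of the \emph{nodes} of a tree whose root has depth $0$ and whose leaves have depth $\Lambda$. Each node $a$ has a size $P_a$. For each \emph{scale} $\ell\in\{1,\dots,L\}$, a non-leaf $s$ has $K^{L+1-\ell}$ children of size $P_sK^{\ell-L-1}/L$. Thus its children of any one scale have total size $P_s/L$. The other side consists of the following agents.
\begin{itemize}
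\item Each leaf $a$ has $P_a$ \emph{buyers}. They value each node $a'$ on the path from the root to $a$, ends included, at $C^{\mathrm{depth}(a')}P_{a'}$. Exactly $P_s$ buyers lie below any node $s$.
\item Each node $a$ has $P_a/\Lambda$ \emph{admirers}, who value $a$ at $1$.
\item Each node $a$ has a \emph{guard}, who values each node $a'$ of the subtree rooted at $a$ at $P_{a'}$.
\item Each non-leaf $s$ has a \emph{relay} for every tuple $(c_1,\dots,c_L)$ of its children in which $c_\ell$ has scale $\ell$. This relay values $c_\ell$ at $2^\ell$.
\item Each non-leaf $s$ has an \emph{outlet} $o_s$, whose utilities are left open.
\end{itemize}
Each node has utility $1$ for one of her admirers, for her guard, and for her outlet if she has one. All other utilities of these agents, apart from those of the outlets, are $0$.

Let $Z$ be the number of nodes, guards, relays and outlets, which depends only on the shape of the tree. Give the root size $P=\Lambda Z(LK^L)^\Lambda$, so that every $P_a$ is a multiple of $\Lambda Z$. The buyers and admirers form the \emph{crowd}, which has at most $3P$ members. There are at most $(\Lambda+1)(2K^L)^\Lambda$ nodes, each with at most $K^{L^2}$ relays. Hence the gadget has $K^{O(L^2)}=\exp\exp(O(\Lambda\log R))$ agents.

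\begin{lemma}\label{lem}
Fix a strategyproof $\alpha$-envy-free mechanism and a profile containing the gadget. Let $\mu>0$. Suppose that at this profile, and at every profile obtained by changing the report of one node, each node receives a total of at most $\mu$ from the crowd. Then at the original profile every non-leaf $s$ satisfies
\[
\capp(s)\le 25\alpha^2\mu/P_s\qquad\text{and}\qquad\capp(o_s)\le75\alpha^3\mu/P_s .
\]
\end{lemma}

\begin{proof}
The second bound follows from the first by \eqref{eq:cap}. Write $r_a=P_a\capp(a)/\mu$. Each admirer of $a$ gets at least $\capp(a)/\alpha$ of $a$, and together they get at most $\mu$. Hence, at all the profiles in question,
\begin{equation}\label{eq:R}
r_a\le R\quad\text{for every node }a .
\end{equation}
Suppose that $r_s>25\alpha^2$ at the original profile. From now on only the report of $s$ varies. Let $z(u)$ be her bundle when she reports $u$, and let $u^\emptyset$ be her original report. For a set $S$ of buyers below $s$ and an integer $\ell\le L$, put
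\[
u^S=u^\emptyset+\mathbf 1_S/P_s,\qquad \Phi(S)=u^S\cdot z(u^S),\qquad v_\ell=K^{\ell-L}/L .
\]
Note that $v_\ell\le1$, and that $v_\ell P_s=KP_c$ for a child $c$ of scale $\ell$.

\emph{Step 1: a lie attracts buyers.} Let $j$ be the relay of $s$ for $(c_1,\dots,c_L)$, let $c=c_\ell$, and let $s$ report $u=u^S+v_\ell\mathbf 1_{j}$. We claim that
\begin{equation}\label{eq:attract}
z(u)_b>3\mu/P_s\quad\text{for every buyer $b$ below $c$.}
\end{equation}
Caps and bundles in this step refer to the report $u$. The bundle $z(u^\emptyset)$ contains more than $25\alpha\mu/P_s$ of each admirer of $s$, and $u$ values one of them at $1$. Since $\|u\|_1\le5$, strategyproofness gives
\[
5\capp(s)\ge u\cdot z(u)\ge u\cdot z(u^\emptyset)>25\alpha\mu/P_s ,
\]
so $r_s>5\alpha$. By \eqref{eq:cap} and \eqref{eq:R}, $\capp(j)\le5\alpha\capp(s)/v_\ell\le5\alpha R\mu/(KP_c)$. Bounding the share of $j$ in $c_i$ by $\capp(j)$ for $i\le\ell$, and by \eqref{eq:R} for $i>\ell$, we get
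\[
u_j\cdot x_j\le 2^{\ell+1}\frac{5\alpha R\mu}{KP_c}+\sum_{i>\ell}\frac{2^iR\mu}{K^{i-\ell}P_c}\le 2^\ell\,\frac{14\alpha R\mu}{KP_c}.
\]
Thus $r_c\le14\alpha^2R/K$ by \eqref{eq:cap}. The guard of $c$ has cap at most $3\alpha\capp(c)$, and her utilities sum to at most $\Lambda P_c$. So every node $a$ in the subtree of $c$ satisfies
\[
r_a\le3\alpha^2\Lambda r_c\le 42R^5/K=1/(\Lambda C^\Lambda).
\]
Let $d$ be the depth of $s$. A buyer $b$ below $c$ therefore gets utility at most $\mu$ from the nodes strictly below $s$. By \eqref{eq:R}, she gets at most $\mu R\sum_{i<d}C^i\le\mu C^d$ from the nodes above $s$. But by \eqref{eq:cap} her total utility is at least $C^d\mu r_s/\alpha>5\mu C^d$. She must get more than $3\mu C^d$ from $s$, which is \eqref{eq:attract}.

\emph{Step 2: at some scale the lie is cheap.} Let $S$ be a union of buyer sets of children of $s$, with $|S|<P_s/2$. Call a scale \emph{open} if it has a child whose buyers are not in $S$. More than $L/2$ scales are open. Choose a relay $j$ whose tuple contains such a child at every open scale. For $-1\le\ell\le L$, put $z^\ell=z(u^S+v_\ell\mathbf 1_j)$ and $Y_\ell=z^\ell_j$.

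Adding the two incentive constraints between the reports indexed by $\ell-1$ and $\ell$ gives $Y_{\ell-1}\le Y_\ell$. Also $0\le Y_\ell\le R\mu/P_s$ by \eqref{eq:R}. Hence $\sum_{\ell=1}^L(Y_\ell-Y_{\ell-2})\le2R\mu/P_s$, and some open scale $\ell$ has $Y_\ell-Y_{\ell-2}\le4R\mu/(LP_s)$. Strategyproofness gives
\[
u^S\cdot z^\ell+v_\ell Y_\ell\ge u^S\cdot z^{\ell-2}+v_\ell Y_{\ell-2}
\qquad\text{and}\qquad
u^S\cdot z^{\ell-2}+v_{\ell-2}Y_{\ell-2}\ge\Phi(S).
\]
Let $G$ be the set of buyers below $c_\ell$. Since $L=K^2$ and $v_\ell=K|G|/P_s$, we obtain
\[
\Phi(S)-u^S\cdot z^\ell\le v_\ell(Y_\ell-Y_{\ell-2})+v_{\ell-2}Y_{\ell-2}\le\frac{5R\mu v_\ell}{K^2P_s}\le\frac{\mu|G|}{P_s^2}.
\]
An agent with utilities $u^{S\cup G}$ could obtain $z^\ell$ by lying. So by \eqref{eq:attract},
\[
\Phi(S\cup G)\ge u^S\cdot z^\ell+z^\ell(G)/P_s>\Phi(S)+2\mu|G|/P_s^2 .
\]

\emph{Step 3: the gains exceed the supply.} Start from $S=\emptyset$ and repeat Step~2 until $|S|\ge P_s/2$. Then $\Phi(S)>\Phi(\emptyset)+\mu/P_s$. However, the bundle $z=z(u^S)$ has $u^\emptyset\cdot z\le\Phi(\emptyset)$ by strategyproofness, and $z(S)\le\mu$ by hypothesis. Hence $\Phi(S)\le\Phi(\emptyset)+\mu/P_s$, a contradiction.
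\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take one gadget with $\Lambda=\lfloor300\alpha^4\beta\rfloor+1$, and add inactive agents until each side has $n$ agents. Color the leaves with $0,\dots,\Lambda-1$ so that siblings of the same scale are split evenly among the colors. This is possible because $\Lambda$ divides $K$. If a non-leaf $s$ has depth $d$, let $o_s$ value each leaf $a$ of color $d$ below $s$ at $P_a$, and everyone else at $0$. These utilities sum to $P_s/\Lambda$.

Let $x$ be the output of a strategyproof $\alpha$-envy-free mechanism. Lemma~\ref{lem} applies with $\mu=1$. Every leaf $a$ is valued by an outlet, so \eqref{eq:cap} gives $\capp(a)\le75\alpha^4/(\Lambda P_a)$. In particular, $\capp(a)\le25\alpha^2/P_a$ for all nodes $a$. The utility of a buyer is at most
\[
\frac{75\alpha^4C^\Lambda}{\Lambda}+25\alpha^2\sum_{d<\Lambda}C^d\le\frac{100\alpha^4C^\Lambda}{\Lambda}<\frac{C^\Lambda}{3\beta}.
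\]

Now set $y_{ab}=1/(3P_a)$ if $a$ is a leaf and $b$ is one of her buyers. Set $y_{ab}=\Lambda/(3P_a)$ if $a$ is a node and $b$ is an admirer of $a$, or is any guard, relay or outlet. Since $P_a\ge\Lambda Z$, every agent receives at most one unit, so $y$ can be completed to an allocation. Under $y$, each buyer has utility at least $C^\Lambda/3$. Every other active agent values only pairs $ab$, with $a$ a node, on which
\[
y_{ab}\ge\Lambda/(3P_a)>25\alpha^2\beta/P_a\ge\beta x_{ab}.
\]
So $y$ improves every active agent by a factor greater than $\beta$. We used only that the row and column sums of $x$ are at most $1$.
\end{proof}

Theorem~\ref{thm:main} improves all active agents at once, by a factor that grows slowly with $n$. Feeding gadgets into one another gives a much larger loss for almost all agents.

\begin{theorem}\label{thm:poly}
For every $\alpha\ge1$ there is $\delta>0$ such that, for all large $n$, some market has the following properties. It contains $n-O(n^{1-\delta})$ disjoint couples whose members value only each other, and every strategyproof $\alpha$-envy-free mechanism matches each couple with probability $O(n^{-\delta})$. In particular, such a mechanism loses a factor $\Omega(n^\delta)$ of Nash social welfare. The implied constants depend on $\alpha$, and the mechanism may leave agents partly unmatched.
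\end{theorem}

\begin{proof}
Again let $\alpha$ be an integer, and use gadgets with $\Lambda=450\alpha^4$. We build the market in stages. An agent $o$ whose utilities are still open has \emph{weight} $w$ if every strategyproof $\alpha$-envy-free mechanism gives $\capp(o)\le1/w$, however the market is completed. Start with one such agent and $\lceil\alpha w_0\rceil$ agents who value only her, where $w_0$ is chosen below. She has weight $w_0$.

To \emph{expand} an agent $o$ of weight $w$, add a new gadget whose nodes are on her side, and let her value exactly the members of its crowd, at $1$ each. Whatever the new nodes report, her utility is at most $3P/w$. Since her envy for them is bounded by $\alpha$, Lemma~\ref{lem} applies with $\mu=3\alpha P/w$. Each new outlet $o_s$ therefore has weight $f_sw$, where $f_s=P_s/(225\alpha^4P)$.

Every $f_s$ is less than $1$, while $\sum_sf_s=\Lambda/(225\alpha^4)=2$. So there is $\eta>0$ with $\sum_sf_s^{1+\eta}=1$. Expansion preserves the sum of $w^{1+\eta}$ over the agents whose utilities are open.

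Put $\delta=\eta/(3\eta+2)$ and $w_0=n^{1-\delta}$. Expand as long as some such agent has weight above $n^{2\delta}$. At the end all of them have weight $\Theta(n^{2\delta})$, so their number is
\[
\Theta\big((w_0/n^{2\delta})^{1+\eta}\big)=\Theta(n^{1-\delta}).
\]
There are fewer gadgets than that, and each has constant size. Thus $O(n^{1-\delta})$ agents have been used. Balance the sides with inactive agents and fill the rest of the market with couples.

Divide the couples evenly among the unexpanded outlets, $O(n^\delta)$ to each. An outlet has utility $1$ for the member on the opposite side of each of her couples, and $0$ otherwise. By \eqref{eq:cap}, that member has cap $O(n^\delta/n^{2\delta})=O(n^{-\delta})$, as claimed.

Finally, average the mechanism's output with a perfect matching that contains all couples. Everyone keeps at least half of her utility, and all but an $O(n^{-\delta})$ fraction of the active agents gain a factor $\Omega(n^\delta)$. This gives the bound on Nash social welfare.
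\end{proof}

In a non-bipartite market, any two of the $2n$ agents may be matched. Restrict a mechanism for such markets to profiles whose positive utilities all cross a fixed bisection, and discard the matches within a side. The result is a two-sided mechanism that may leave agents partly unmatched and that inherits the original guarantees.

\begin{corollary}
Theorems~\ref{thm:main} and~\ref{thm:poly} also hold for non-bipartite matching markets with arbitrary non-negative utilities.
\end{corollary}

We turn to what remains possible in two-sided markets. The manipulation above works because an agent's report affects who else demands her. In the next mechanism, a report influences prices only after its author has stopped trading.

\begin{theorem}\label{thm:log}
For two-sided markets with $n\ge2$, there is a strategyproof mechanism that always outputs a fractional perfect matching and is $O(\log^2n)$-envy-free and $O(\log^2n)$-efficient.
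\end{theorem}

\begin{proof}
Let $H=\lceil\log_2n\rceil+1$ and $m=n^2$. We define a random process with $H$ phases, whose \emph{budgets} are $d=2^{H-1},\dots,2,1$ in this order. Each phase has $m$ rounds. Initially every agent $h$ is \emph{present} and has price $p_h=1$. A \emph{basket} is a set $S$ of present agents on one side with $p(S)\le d$.

Put $\bar u_h=\|u_h\|_1/n$. Let $V_h(t)$ be the maximum of $\bar u_h$ and all values $u_h(S)/d$, taken over the rounds up to $t$ in which $h$ is present and the baskets $S$ opposite $h$ in those rounds. Here $d$ is the budget of the round in question. Let $V_h$ be the final value of $V_h(t)$. In round $t$, let $J_h$ be the set of present agents $j$ opposite $h$ with $u_{hj}>2V_h(t)p_j$. The round proceeds as follows.
\begin{enumerate}
\item Each present $h$ picks a basket $S_h$ on the opposite side that maximizes $\sum_{j\in S_h}(u_{hj}-a_h)$, where $a_h$ is her average utility for the present agents on that side. Ties are broken by a fixed rule, and inactive agents pick $\emptyset$.
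\item Set $z_{ij}(t)=(\mathbf 1[j\in S_i]+\mathbf 1[i\in S_j])/d$ for present $i\in A$ and $j\in B$, and $z_{ij}(t)=0$ otherwise.
\item At most one agent is drawn, each present $h$ with probability $p_h/(16Hdm)$. The drawn agent $h$ leaves. The price of each $j\in J_h$ becomes $\lfloor u_{hj}/V_h(t)\rfloor$, and the price of each $j\in S_h\setminus J_h$ doubles.
\item If at least $n/2$ agents have left, the process is aborted.
\end{enumerate}
Sums over $t$ range over the rounds that take place. In such a round, the sets $A_t$ and $B_t$ of present agents each have more than $n/2$ members. Let $\rho_k$ be the total of $z(t)$ at agent $k$. On $A_t\times B_t$ define
\[
D_{ij}(t)=z_{ij}(t)-\frac{\rho_i}{|B_t|}-\frac{\rho_j}{|A_t|}+\frac{\rho(A_t)}{|A_t||B_t|},
\]
and let $D_{ij}(t)=0$ elsewhere. All rows and columns of $D(t)$ sum to $0$. The mechanism outputs
\[
x_{ij}=\frac1n+\frac{\theta}{m}\,\E\sum_tD_{ij}(t),\qquad\text{where }\theta=\frac1{136H^2}.
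\]

\emph{Prices.} We first show that $J_h$ is a basket whenever $h$ is present. Let $j\in J_h$. If $p_j>2^{H-1}\ge n$, then $u_{hj}\le n\bar u_h\le V_h(t)p_j$, which is impossible. If $d<p_j\le2^{H-1}$, then $\{j\}$ was a basket in an earlier phase with budget $d'\in[p_j,2p_j)$. This gives $u_{hj}\le d'V_h(t)$, which is also impossible. So every singleton in $J_h$ is a basket. Any non-empty basket $S\subseteq J_h$ satisfies $2V_h(t)p(S)<u_h(S)\le dV_h(t)$, and hence $p(S)<d/2$. The union of two such baskets is thus a basket, and by induction so is $J_h$.

It follows that $u_h(J_h)\le dV_h(t)$. Therefore drawing $h$ raises the sum of the prices by at most $2d$, and every changed price is at most $2d<4n$. In particular, the probabilities in step~3 sum to at most $1$. Prices remain integers, and every price in $S_h\cup J_h$ at least doubles. After $h$ leaves, $J_h$ is empty and stays empty. Consequently, whether or not $h$ is present, every set $I$ of present agents opposite $h$ satisfies
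\begin{equation}\label{eq:value}
u_h(I)\le V_h(t)\,\big(d+2p(I)\big).
\end{equation}

Let $I_k$ be the set of present agents whose chosen basket contains $k$, and put $Z_k(t)=p(I_k)/(dm)$. Given the history $\mathcal F_t$ before the draw of round $t$, a member of $I_k$ is drawn with probability $Z_k(t)/(16H)$. Such a draw at least doubles $p_k$ and requires $p_k\le2^{H-1}$, so it happens at most $H$ times. Hence
\begin{equation}\label{eq:load}
\E\Big[\sum_{t'\ge t}Z_k(t')\;\Big|\;\mathcal F_t\Big]\le16H^2 .
\end{equation}

\emph{Feasibility.} Let $\bar z=\frac1m\E\sum_tz(t)$. Since $\rho_k\le1+p(I_k)/d$, inequality \eqref{eq:load} shows that the rows and columns of $\bar z$ sum to at most $H+16H^2\le1/(8\theta)$. Also, $D_{ij}(t)-z_{ij}(t)$ lies between $-2(\rho_i+\rho_j)/n$ and $4\rho(A_t)/n^2$. Summing and taking expectations gives
\begin{equation}\label{eq:sandwich}
\frac1{2n}+\theta\bar z_{ij}\le x_{ij}\le\frac3{2n}+\theta\bar z_{ij}.
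\end{equation}
The rows and columns of $x$ sum to $1$, so $x$ is an allocation.

\emph{Strategyproofness.} By symmetry, take $h\in A$. Until she leaves, the law of the prices, the present sets and the others' baskets does not depend on her report. After she leaves, her row of $D(t)$ is zero. While she is present, her true utility for that row is
\[
\sum_{j\in B_t}(u_{hj}-a_h)\Big(z_{hj}(t)-\frac{\rho_j}{|A_t|}\Big),
\]
with $a_h$ computed from her true utilities. The only part that depends on her report is $\frac1d(1-1/|A_t|)\sum_{j\in S_h}(u_{hj}-a_h)$. Reporting truthfully maximizes it in every round.

\emph{Envy.} Suppose that $V_h>\bar u_h$, and let $V_h=u_h(S)/d$ for a basket $S$ in the phase with budget $d$. This is not the first phase, because there $d\ge n$. Throughout the preceding phase $h$ was present and $S$ was a basket. Since $0\le a_h\le2\bar u_h$ and $|S|\le d$, her choices in that phase had $u_h(S_h)\ge u_h(S)-2d\bar u_h$. Its budget was $2d$, so
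\[
\frac1m\sum_tu_h\cdot z_h(t)\ge V_h/2-\bar u_h .
\]
This holds trivially if $V_h=\bar u_h$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:own}
u_h\cdot x_h\ge\tfrac{\theta}{2}\,\E V_h .
\end{equation}
Now let $k$ be on the same side as $h$. Applying \eqref{eq:value} to $S_k$ and $I_k$ gives $\frac1m u_h\cdot z_k(t)\le V_h(t)\,(4/m+2Z_k(t))$. The sequence $V_h(t)$ is non-decreasing, and $V_h(t)$ is determined by $\mathcal F_t$. With $V_h(0)=0$, inequality \eqref{eq:load} yields
\[
\E\sum_tV_h(t)Z_k(t)=\E\sum_t\big(V_h(t)-V_h(t-1)\big)\sum_{t'\ge t}Z_k(t')\le16H^2\,\E V_h .
\]
Thus $u_h\cdot\bar z_k\le(4H+32H^2)\E V_h\le34H^2\,\E V_h$. By \eqref{eq:sandwich}, $u_h\cdot x_k\le2\,\E V_h$. Together with \eqref{eq:own}, this shows that $x$ is $(4/\theta)$-envy-free.

\emph{Efficiency.} Let $\Delta=\sum_j(p_j-1)$, summed over all agents. Only draws of active agents raise prices, so in each round the expected increase of $\Delta$ is at most $(|N^+|+\Delta)/(8Hm)$. There are at most $Hm$ rounds. The final prices $p^*$ therefore satisfy
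\begin{equation}\label{eq:total}
\E\sum_j(p^*_j-1)\le(e^{1/8}-1)|N^+|\le|N^+| .
\end{equation}
Let $d_h$ be the budget at the time $h$ leaves, or $0$ if she never does. By step~3, $\E d_h\le\E p_h^*/16$. The expected number of agents who leave is at most $\sum_h\E d_h\le n/4$. So the process is aborted with probability at most $1/2$.

Suppose it is not aborted, and take $h$ and $j$ on opposite sides. Let $d$ be the least power of two with $d\ge p_j^*$ and $d>\max(d_h,d_j)$. If $d\le2^{H-1}$, then $h$ is present and $\{j\}$ is a basket in the phase with budget $d$, so $u_{hj}\le dV_h$. Otherwise $u_{hj}\le n\bar u_h\le dV_h$ as well. Hence every allocation $y$ satisfies
\[
u_h\cdot y_h\le V_hQ_h,\qquad\text{where }Q_h=2\sum_jy_{hj}(p_j^*+d_j+d_h).
\]
As this holds with probability at least $1/2$, the Cauchy--Schwarz inequality gives
\[
\tfrac12\sqrt{u_h\cdot y_h}\le\E\sqrt{V_hQ_h}\le\sqrt{\E V_h\;\E Q_h}.
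\]
By \eqref{eq:own}, $(u_h\cdot y_h)/(u_h\cdot x_h)\le8\,\E Q_h/\theta$ for active $h$. By \eqref{eq:total}, both $\sum_{h\in N^+}\sum_jy_{hj}\E p_j^*$ and $\sum_{h\in N^+}\E p_h^*$ are at most $2|N^+|$. So $\sum_{h\in N^+}\E Q_h\le5|N^+|$, and $x$ is $(40/\theta)$-efficient.
\end{proof}

We do not know how to evaluate this expectation exactly in polynomial time. One run of the process does take polynomial time, since its knapsack problems have integer capacity below $2n$. One may replace the expectation by an average of $n^4$ runs, and output the uniform allocation if a negative entry results. By Hoeffding's inequality and $x_{ij}\ge1/(2n)$, this changes each expected entry by a factor $1\pm2^{-\Omega(n)}$. The resulting polynomial-time mechanism keeps both $O(\log^2n)$ bounds and has incentive ratio $1+2^{-\Omega(n)}$.

The last result shows that strategyproofness in Theorems~\ref{thm:main} and~\ref{thm:poly} cannot be weakened to a bounded incentive ratio.

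\begin{theorem}\label{thm:const}
For two-sided markets there is a mechanism that is $8$-envy-free and $12$-efficient and has incentive ratio at most $8$. For rational utilities it runs in polynomial time.
\end{theorem}

\begin{proof}
We use prices $p$ and expenditures $b\ge0$ such that $p_j=1+\sum_hb_{hj}$ for all $j$. Inactive agents spend nothing. Each active $h$ spends $p_h/3$ in total, and only on agents attaining $\lambda_h=\max_ju_{hj}/p_j$.

To find them, consider a linear exchange market with one good per agent. Each active agent owns a third of her own good. The remainder is shared equally by $2n$ extra traders, one for each good, who value only that good. Draw an arc from each trader to the owners of the goods she values. This graph is strongly connected and every good is valued. Under these conditions an equilibrium with positive prices exists \cite{Gale} and can be computed in polynomial time \cite{Jain}. Scale it so that each extra trader has income $1$.

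Put $z_{ij}=(b_{ij}+b_{ji})/(p_ip_j)$. Then
\begin{equation}\label{eq:hybrid}
p\cdot z_k\le4/3\ \text{ for all }k,\qquad u_h\cdot z_h\ge\lambda_h/3\ \text{ for active }h .
\end{equation}
Since $p\ge1$, the total $\sigma_k$ of $\frac38z$ at any agent $k$ is at most $1/2$. Output the allocation $x=\frac38z+f$, where $f_{ij}=(1-\sigma_i)(1-\sigma_j)/(n-\sigma(A))$. At every profile $1/(4n)\le f_{ij}\le2/n$. So the $f$-parts of any two bundles differ in value by a factor of at most $8$, and for envy and incentives it suffices to compare the $z$-parts.

By \eqref{eq:hybrid}, $u_h\cdot z_k\le\lambda_h\,p\cdot z_k\le4\,u_h\cdot z_h$, which bounds the envy. Next, $\Delta=\sum_j(p_j-1)$ satisfies $\Delta\le(|N^+|+\Delta)/3$, so $\Delta\le|N^+|/2$. Since $u_h\cdot x_h\ge\lambda_h/8$, every allocation $y$ satisfies
\[
\sum_{h\in N^+}\frac{u_h\cdot y_h}{u_h\cdot x_h}\le8\sum_{h\in N^+}p\cdot y_h\le8(|N^+|+\Delta)\le12|N^+| .
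\]

For incentives, fix an active $h$. Let $p$, $p'$ and $p^0$ be the prices when she reports the truth, a lie and the zero vector, respectively. We claim that $p\ge p^0$. Otherwise let $\tau=\min_jp_j/p_j^0<1$, attained on the set $M$. An agent $k$ who spends on $M$ at prices $p^0$ spends her entire budget $p_k/3\ge\tau p_k^0/3$ on $M$ at prices $p$. Thus
\[
p(M)-|M|\ge\tau\big(p^0(M)-|M|\big)=p(M)-\tau|M|,
\]
a contradiction. The same argument gives $p'\ge p^0$.

Comparing total expenditures gives $\|p-p^0\|_1\le p_h/3+\|p-p^0\|_1/3$. So $\|p-p^0\|_1\le p_h/2$, and $p'_h\ge p_h^0\ge p_h/2$. Let $z'$ be the matrix produced by the lie. By \eqref{eq:hybrid} for agent $j$, we have $z'_{hj}\le4/(3p'_h)\le8/(3p_h)$. Hence
\[
p\cdot z'_h\le p'\cdot z'_h+\|p-p^0\|_1\cdot\frac{8}{3p_h}\le\frac83 ,
\]
and so $u_h\cdot z_h'\le8\lambda_h/3\le8\,u_h\cdot z_h$.
\end{proof}

A quantitative gap remains. Let $g(n)$ be the infimum of the factors $g$ for which some strategyproof two-sided mechanism is both $g$-envy-free and $g$-Pareto-optimal. Theorems~\ref{thm:main} and~\ref{thm:log} place $g(n)$ between $(\log\log n)^{1/5-o(1)}$ and $O(\log^2n)$, and we do not know its order of growth. Our lower bounds also use very large markets and asymmetric utilities with many distinct values. They do not decide whether constant factors are attainable on restricted domains, such as the asymmetric $0/1$ utilities of \cite{TV23}.

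\end{document}
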